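\documentclass[11pt, a4paper, oneside, reqno]{amsart}

\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{problem}{Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\T}{^{\mathsf{T}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}
\newcommand{\y}{\bar{y}}
\newcommand{\vb}{\bar{v}}
\newcommand{\zb}{\bar{z}}
\newcommand{\Pb}{\bar{\Phi}}
\newcommand{\mt}{\mu_{\theta}}
\newcommand{\St}{\Sigma_{\theta}}
\newcommand{\Sv}{\Sigma_{\bar{v}}}
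\newcommand{\Sp}{\Sigma_{\phi}}
\newcommand{\J}{\mathcal{J}^{\star}_{\mathrm{B}}}
\newcommand{\PsT}{\Psi^{\star\mathsf{T}}}

\title[The Optimal Affine Estimator from a Single Variance]{The Optimal Bayesian Affine Estimator for the \\ Wiener Model from a Single Variance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This paper gives a short proof of the theorem of Vakili, Mazo, and Mohajerin Esfahani on the best affine estimator of the output parameters in a Wiener model with process noise. Apart from measurement noise and a constant, each coordinate of the estimation error is the inner product of the parameter vector with an independent random vector. We compute the variance of this one scalar and complete a square, which yields the estimator, its error, and its uniqueness together. The argument uses no splitting of the data into fluctuation terms, no cross-covariance, no matrix derivative, and no result from estimation theory. The same variance also gives error monotonicity and explicit error bounds.
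\end{abstract}

\maketitle

\section{Introduction} \label{sec:Introduction}
In a Wiener model, the state of a linear system is observed through a static nonlinearity. Once the nonlinearity is expanded in known basis functions, learning it is a linear regression, but process noise makes the regressors random, unobserved, and correlated in time. The main theorem of Vakili, Mazo, and Mohajerin Esfahani~\cite[Thm.~3.2]{vakili2025} expresses the affine minimum mean square error (MMSE) estimator for this regression through the first two moments of the regressors. A later paper~\cite[Sec.~2.2]{vakili2026} presents the estimator as a special case of the generic affine MMSE formula for a pair of random vectors~\cite[Ch.~3]{kailath2000}.

Affine estimation with random regressors has a long history. In filtering, it appears under the names of multiplicative noise~\cite{rajasekaran1971} and stochastic parameters~\cite{dekoning1984}, and it can be handled by moving the fluctuation of the regressors into the noise~\cite{luo2006}. In statistics, it belongs to linear Bayes theory~\cite{hartigan1969} and regression credibility~\cite{hachemeister1975}. The case of a centred isotropic prior also occurs in sampling with jitter~\cite[Eq.~(31)]{weller2008}. The usual short derivations have two stages: they first find the joint second-order statistics of the parameters and the data, and then express the estimation error through them.

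We skip the first stage. A linear combination of the parameters and a linear combination of the noiseless measurements are both inner products with the parameter vector. Subtracting them \emph{before} taking expectations leaves one inner product, and its variance is the only second moment required. The tools are classical. The variance of a product of independent variables is studied in~\cite{goodman1960}, and that of an inner product in~\cite{brown1977}. Estimating one linear functional at a time is the device behind the duality of estimation and control~\cite[Ch.~7]{astrom1970}. The expression we reach is a scalar version of Joseph's form of the error covariance~\cite{bucy1968}, and completing the square is a standard way to minimize it~\cite[Sec.~3]{chaumette2017}. Our contribution is the shorter arrangement of these tools.

\medskip
\paragraph{\bf Contributions}
The paper offers the following:
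\begin{itemize}
\item \textbf{Single-variance proof:} We prove~\cite[Thm.~3.2]{vakili2025} in full, including uniqueness, from one variance computation and one completed square (Theorem~\ref{thm:main}).
\item \textbf{Estimator features and error bounds:} The same computation yields a variational formula for the error, its monotonicity (Corollary~\ref{cor:features}), and upper and lower bounds (Proposition~\ref{prop:bounds}). The matrix inversion lemma and the Schur complements of~\cite{vakili2025} are not needed.
\end{itemize}

\medskip
\paragraph{\bf Organization}
Section~\ref{sec:Problem} fixes the model. Section~\ref{sec:Solution} reviews the existing derivations, then states and proves the theorem. Section~\ref{sec:Bounds} derives the error bounds and plays no part in that proof. The last two sections each close with their proofs.

\medskip
\paragraph{\bf Notation}
We largely keep the symbols of~\cite{vakili2025}. Entries of vectors and matrices are numbered from $0$, and $e_n$ is the $n$th coordinate vector. We write $\I$ for the identity, $\tr$ for the trace, and $\|\cdot\|$ for the Euclidean norm. For symmetric matrices, $A \succeq B$ (or $A \succ B$) says that $A-B$ is positive semidefinite (or positive definite).

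\section{Problem description} \label{sec:Problem}
The Wiener model of~\cite{vakili2025} on the horizon $t = 0,\dots,T$ reads
\begin{equation} \label{eq:model}
x_{t+1} = A_t x_t + B_t u_t + w_{t+1}, \qquad y_t = \phi(x_t)\T \theta + v_t .
\end{equation}
The matrices $A_t, B_t$, the inputs $u_t$, and the basis functions $\phi = [\phi_0,\dots,\phi_N]\T$ are deterministic and known. The unknown $\theta \in \R^{N+1}$ has mean $\mt$ and covariance $\St \succeq 0$. The noises $w_t$ and $v_t$ are centred, and the scalar $v_t$ has variance $\sigma_{v_t}^2 > 0$. The variables $\theta$, $x_0$, $w_t$, $v_t$ are mutually independent, and each $\phi(x_t)$ is square-integrable. The distributions are otherwise arbitrary.

\begin{remark}[\textbf{Standing assumptions}] \label{rem:assumptions}
This setting is no narrower than that of~\cite{vakili2025}.
\begin{enumerate}[label=(\roman*)]
\item \textbf{Moments:} Square-integrability is needed there to define the basis statistics, and positive noise variances are used to invert the matrix $S$ in~\eqref{eq:S}. Our proof of Theorem~\ref{thm:main} also covers zero noise variances whenever $S$ is invertible.
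\item \textbf{Complex bases:} We take $\phi$ to be real, whereas~\cite{vakili2025} admits complex $\phi$ with a real output function. In that case $(\operatorname{Im}\phi(x))\T\theta = 0$ almost surely for each $x$, so both $\mt\T$ and $\St$ annihilate $\operatorname{Im}\phi(x)$. Replacing $\phi$ by $\operatorname{Re}\phi$ therefore changes neither the data nor the formulas of Theorem~\ref{thm:main}.
\end{enumerate}
\end{remark}

\begin{problem}[\textbf{Affine MMSE estimation}] \label{prob:main}
With $\y = [y_0,\dots,y_T]\T$, minimize $\E\big[\|\theta - \Psi\y - \psi\|^2\big]$ over all $\Psi \in \R^{(N+1)\times(T+1)}$ and $\psi \in \R^{N+1}$.
\end{problem}

\section{Solution Approaches} \label{sec:Solution}
Stacking the measurements in~\eqref{eq:model} gives
\begin{equation} \label{eq:lifted}
\y = \Phi\T\theta + \vb, \qquad \Phi = [\phi(x_0),\dots,\phi(x_T)], \qquad \vb = [v_0,\dots,v_T]\T,
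\end{equation}
where $\vb$ has covariance $\Sv = \diag(\sigma_{v_0}^2,\dots,\sigma_{v_T}^2) \succ 0$. Since $\Phi$ is a function of $x_0$ and the process noise, $\Phi$, $\theta$, and $\vb$ are mutually independent. Beyond this fact, the dynamics enter only through the following moments.

\begin{definition}[\textbf{Dynamic basis statistics}~{\cite[Def.~1]{vakili2025}}] \label{def:DBS}
For $0 \le t,t' \le T$, set
\[
\mu_\phi^t = \E[\phi(x_t)], \qquad \Sp^{tt'} = \E\big[(\phi(x_t)-\mu_\phi^t)(\phi(x_{t'})-\mu_\phi^{t'})\T\big].
\]
\end{definition}

From these statistics, form the matrices $\Pb$, $M$, and $S$ by
\begin{equation} \label{eq:S}
\Pb = [\mu_\phi^0,\dots,\mu_\phi^T], \qquad
M_{tt'} = \tr\big(\Sp^{tt'}(\St + \mt\mt\T)\big), \qquad
S = \Pb\T\St\Pb + M + \Sv .
\end{equation}
Both $M$ and $S$ are symmetric, because $\Sp^{t't}$ is the transpose of $\Sp^{tt'}$.

\subsection{Existing derivations} \label{subsec:Existing}
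For comparison, we list the steps of the three routes known to us. None of them is used below.
\begin{enumerate}[label=(\roman*)]
\item \textbf{Direct expansion}~\cite{vakili2025}: Split both $\Phi$ and $\theta$ into mean and fluctuation, and expand the squared error. Remove the cross terms, evaluate two auxiliary matrices entry by entry, differentiate in $\Psi$, and substitute back.
\item \textbf{Effective noise} (as in~\cite{luo2006}): Write $\y = \Pb\T\theta + \eta$. Show that $\eta$, which depends on $\theta$, is uncorrelated with it, and compute $\Cov(\eta)$. Then derive and minimize the error in the resulting linear model.
\item \textbf{Generic formula} (as in~\cite{vakili2026}): Compute $\Cov(\theta,\y)$ and $\Cov(\y)$, directly or by conditioning on $\theta$. Then prove the generic affine MMSE formula, by expanding the error in these matrices and completing a square, or by orthogonal projection.
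\end{enumerate}
Written out in full, routes~(ii) and~(iii) each take three second-moment computations: a cross-covariance, a covariance, and the error. Our proof takes one, and it is scalar. The saving over~(i) is large. The saving over~(ii) and~(iii) is more modest, since they are already short and rest on the same underlying algebra.

\subsection{Optimal Bayesian affine estimator} \label{subsec:Main}
The following statement is~\cite[Thm.~3.2]{vakili2025}, with invertibility and uniqueness made explicit.

\begin{theorem}[\textbf{Optimal affine estimator}] \label{thm:main}
The matrix $S$ is positive definite, and Problem~\ref{prob:main} has exactly one solution $\hat\theta_{\mathrm B}(\y) = \Psi^\star\y + \psi^\star$, namely
\begin{subequations}
\begin{equation} \label{eq:estimator}
\Psi^\star = \St\Pb S^{-1}, \qquad \psi^\star = \mt - \Psi^\star\Pb\T\mt .
\end{equation}
Its mean square error is
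\begin{equation} \label{eq:cost}
\J = \tr(P), \qquad \text{where} \quad P = \St - \St\Pb S^{-1}\Pb\T\St .
\end{equation}
\end{subequations}
\end{theorem}

The proof, given in Section~\ref{subsec:Proofs3}, also recovers the unbiasedness and monotonicity established in~\cite[Prop.~3.3 and Cor.~3.5]{vakili2025}.

\begin{corollary}[\textbf{Estimator features}] \label{cor:features}
The error $\theta - \hat\theta_{\mathrm B}(\y)$ has mean zero and covariance $P$, and for every $c \in \R^{N+1}$,
\begin{equation} \label{eq:variational}
c\T P c = \min_{a \in \R^{T+1}} \Big\{ (c-\Pb a)\T\St(c-\Pb a) + a\T(M+\Sv)a \Big\}.
\end{equation}
In particular, $\J$ is nonincreasing in $T$.
\end{corollary}

\subsection{Technical Proofs} \label{subsec:Proofs3}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $c \in \R^{N+1}$ and $a \in \R^{T+1}$. By~\eqref{eq:lifted},
\[
c\T\theta - a\T\y = z\T\theta - a\T\vb, \qquad \text{where} \quad z = c - \Phi a .
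\]
The vector $z$ has mean $\zb = c - \Pb a$ and covariance $\sum_{t,t'} a_t a_{t'} \Sp^{tt'}$. Since $z$, $\theta$, $\vb$ are independent and $(z\T\theta)^2 = \tr(zz\T\theta\theta\T)$,
\begin{equation} \label{eq:variance}
\begin{aligned}
\Var(c\T\theta - a\T\y)
&= \tr\Big(\Big(\zb\zb\T + \sum_{t,t'} a_t a_{t'}\Sp^{tt'}\Big)\big(\St + \mt\mt\T\big)\Big) - (\zb\T\mt)^2 + a\T\Sv a \\
&= \zb\T\St\zb + a\T(M+\Sv)a \\
&= c\T\St c - 2c\T\St\Pb a + a\T S a ,
\end{aligned}
\end{equation}
by the definitions of $M$ and $S$. This variance is at least that of the independent summand $a\T\vb$, so the case $c=0$ gives $S \succeq \Sv \succ 0$. Completing the square with $\St\Pb = \Psi^\star S$, we get
\begin{equation} \label{eq:square}
\Var(c\T\theta - a\T\y) = c\T P c + (a - \PsT c)\T S\,(a - \PsT c).
\end{equation}
For $c = e_n$ and $a = \Psi\T e_n$, this is the variance of the $n$th coordinate of $\theta - \Psi\y - \psi$. Adding the squared means, with $\E[\y] = \Pb\T\mt$, and summing over $n$ yields
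\[
\E\big[\|\theta - \Psi\y - \psi\|^2\big]
= \tr(P) + \tr\big((\Psi-\Psi^\star)S(\Psi-\Psi^\star)\T\big) + \|\mt - \Psi\Pb\T\mt - \psi\|^2 .
\]
The last two terms are nonnegative, and both vanish exactly when $(\Psi,\psi) = (\Psi^\star,\psi^\star)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:features}]
The mean of the error is $\mt - \Psi^\star\Pb\T\mt - \psi^\star = 0$. Taking $a = \PsT c$ in~\eqref{eq:square} for every $c$ shows that its covariance is $P$. By~\eqref{eq:square}, the minimum over $a$ of the second line of~\eqref{eq:variance} is $c\T Pc$, which is~\eqref{eq:variational}. When $T$ grows by one, appending a zero to $a$ preserves the objective in~\eqref{eq:variational}, so no diagonal entry of $P$ can increase.
\end{proof}

\section{Error Bounds} \label{sec:Bounds}
Formula~\eqref{eq:variational} also shortens the consistency analysis of~\cite[Sec.~4.3]{vakili2025}. It was derived from~\eqref{eq:lifted} and the independence of $\Phi$, $\theta$, $\vb$ alone, so it remains valid when $\y$ stacks several trajectories that share the same $\theta$.

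\begin{proposition}[\textbf{Upper and lower error bounds}] \label{prop:bounds}
The optimal error obeys the following bounds.
\begin{enumerate}[label=(\roman*)]
\item \textbf{Upper bound:} Let the data consist of $\tau$ trajectories with mutually independent initial states and noises. Let $m_i$ be the column of $\Pb$, and $r_i$ the diagonal entry of $M+\Sv$, that belong to the first sample of trajectory $i$. If $G = \sum_{i=1}^{\tau} m_i m_i\T / r_i$ is invertible, then $\J \le \tr(G^{-1})$.
\item \textbf{Lower bound:} If $\St \succeq \lambda\I$ with $\lambda > 0$, then for every $n \in \{0,\dots,N\}$,
\[
\J \ge \Big(\frac{1}{\lambda} + K_n\Big)^{-1}, \qquad \text{where} \quad K_n = \sum_{t=0}^{T} \frac{\Pb_{nt}^2}{\sigma_{v_t}^2}.
\]
\end{enumerate}
\end{proposition}

By part~(i), the error tends to zero when the smallest eigenvalue of $G$ tends to infinity, which is~\cite[Prop.~4.3]{vakili2025}. By part~(ii), it stays away from zero when some $K_n$ is bounded in $T$.

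\begin{example}[\textbf{Error floor for Fourier bases}] \label{ex:Fourier}
Let $\St \succeq \lambda\I$ with $\lambda>0$, let $\phi_n(x) = 2\cos(f_n\T x)$, and let the states be Gaussian. With $s_t = \Var(f_n\T x_t)$, the Gaussian characteristic function gives $|\Pb_{nt}| \le 2\exp(-s_t/2)$. Hence
\[
\J \ge \Big(\frac{1}{\lambda} + 4\sum_{t=0}^{\infty} \frac{\exp(-s_t)}{\sigma_{v_t}^2}\Big)^{-1} > 0
\]
for all inputs and horizons, provided that the series converges.
\end{example}

This quantifies the inconsistency described in~\cite[Prop.~4.2]{vakili2025}, under a different hypothesis. That proposition assumes unstable or marginally stable dynamics. We assume convergence of the series, because instability alone does not force $s_t$ to grow in the direction $f_n$.

\subsection{Technical Proofs} \label{subsec:Proofs4}

\begin{proof}[Proof of Proposition~\ref{prop:bounds}]
The quantity $a\T M a = \tr\big(\Cov(\Phi a)\,\E[\theta\theta\T]\big)$ is the trace of a product of two positive semidefinite matrices. Thus $M \succeq 0$, and in particular $r_i > 0$.

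(i) In~\eqref{eq:variational}, give the first sample of trajectory $i$ the weight $m_i\T G^{-1}c / r_i$, and give all other samples the weight zero. Then $\Pb a = c$. By independence, the entries of $M+\Sv$ that link different trajectories vanish, so
\[
c\T P c \le \sum_{i=1}^{\tau} \frac{(m_i\T G^{-1}c)^2}{r_i} = c\T G^{-1} c .
\]
Summing over $c = e_0,\dots,e_N$ proves the claim.

(ii) Let $a$ attain the minimum in~\eqref{eq:variational} for $c = e_n$, and put $\zb = e_n - \Pb a$. The Cauchy--Schwarz inequality, followed by $\St \succeq \lambda\I$ and $M \succeq 0$, gives
\[
1 = \Big(\zb_n + \sum_{t=0}^{T} \Pb_{nt} a_t\Big)^2
\le \Big(\lambda\zb_n^2 + \sum_{t=0}^{T} \sigma_{v_t}^2 a_t^2\Big)\Big(\frac{1}{\lambda} + K_n\Big)
\le P_{nn}\Big(\frac{1}{\lambda} + K_n\Big).
\]
Finally, $P_{nn} \le \tr(P) = \J$, since $P$ is a covariance matrix.
\end{proof}

\end{document}
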